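\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diff}{\ensuremath{\mathtt{diff}}}
\newcommand{\AXD}{\ensuremath{\mathcal{AX}_{\mathtt{diff}}}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\OPHP}{\mathrm{ontoFPHP}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{The Cost of Checking Quantifier-free\\ Array Interpolants in Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Skolem function \diff\ for extensionality gives the theory of arrays
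quantifier-free interpolants. Model checkers hand these interpolants back to an
SMT solver, so it matters whether the solver can prove them correct about as
cheaply as it refuted the original formulae.

We study this question in a calculus that models instantiation-based solvers. It
is resolution over instances of the array axioms and equality lemmas, with no new
writes and no equalities between two new reads at different index terms. For this
calculus we prove two results.
\begin{enumerate}[(1)]
\item A sequence of $n$ writes and a two-literal assertion have a refutation and
an interpolant of linear size. Yet deriving \emph{any} quantifier-free
interpolant from the writes takes size $2^{\Omega(n^{1/3})}$, and size
$2^{\Omega(n/\log^2 n)}$ if the interpolant has polynomial size.
\item Suppose that two flat \diff-free constraints without array disequalities
contain $n$ writes, share an array constant, and have a refutation of bounded
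width using neither \diff\ nor new array equalities. Then some interpolant can be
checked in size $2^{O(\sqrt{n\log n})}$ times a polynomial. With one more axiom
schema, an interpolant and its correctness proof can be computed in polynomial
time.
\end{enumerate}
Both exponential bounds come from the weak pigeonhole principle.
\end{abstract}

\section{Introduction}

By Craig's theorem~\cite{Cra57}, two inconsistent formulae $A$ and $B$ are
separated by an interpolant: a consequence of $A$ that contradicts $B$ and uses
only their common symbols. In model checking~\cite{McM03,Rum26}, interpolants
describe sets of states and become part of later solver queries, which is why one
wants them quantifier-free. The extensional theory of arrays does not always have
such interpolants~\cite{KMZ06}. Bruttomesso, Ghilardi and Ranise~\cite{BGR12}
showed that it acquires them when extensionality is Skolemized. The resulting
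theory \AXD\ has the axioms
\begin{align*}
&\forall x,i,e.\ \ rd(wr(x,i,e),i)=e,\\
&\forall x,i,j,e.\ \ i=j\ \vee\ rd(wr(x,i,e),j)=rd(x,j),\\
&\forall x,y.\ \ x=y\ \vee\ rd(x,\diff(x,y))\neq rd(y,\diff(x,y)).
\end{align*}

We ask whether a solver can check these interpolants. More precisely, if
$A\wedge B$ has a short refutation, is there an interpolant $\theta$ such that
$A\wedge\neg\theta$ and $\theta\wedge B$ have short refutations of the same kind?
For propositional resolution the answer is yes.

For arrays, consider a program that stores the value $e$ in $n$ cells, and the
assertion that some cell ends up neither unchanged nor equal to $e$. With
$a_0\equiv a$ and $a_n\equiv b$, the two constraints are
\begin{equation}\label{eq:pair}
\begin{aligned}
A_n&\equiv\{\,a_k=wr(a_{k-1},i_k,e)\mid 1\le k\le n\,\},\\
B&\equiv\{\,rd(b,j)\neq rd(a,j),\ \ rd(b,j)\neq e\,\}.
\end{aligned}
\end{equation}
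A solver refutes them in a linear number of steps by following $j$ through the
writes. An interpolant cannot mention $j$. It can instead use \diff\ to list $n$
cells in which $a$ and $b$ may differ, say that each is unchanged or holds $e$,
and say that the list is complete. But the list is complete only because $n+1$
distinct cells cannot all occur among $i_1,\dots,i_n$. So this interpolant brings
in a counting argument that the original problem did not need. We show that every
interpolant does.

\subsection{Contributions}

We measure proofs in a calculus defined in Section~\ref{sec:calculus}. It may
apply \diff\ to any two arrays of the input, read every array at every available
index, instantiate the axioms on these terms, and use equality lemmas and
resolution. It may not create writes, and it may not equate two newly created
reads at different index terms.

The first contribution is an unconditional lower bound for this calculus
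(Theorem~\ref{thm:lower}). For every quantifier-free interpolant $\theta$
of~\eqref{eq:pair}, refuting $A_n\wedge\neg\theta$ takes size
$2^{\Omega(n^{1/3})}$. If $\theta$ has polynomial size, it takes size
$2^{\Omega(n/\log^2n)}$. Subterms are shared, and $\theta$ may contain arbitrary
auxiliary common terms and subformulae. The same bounds hold for refutations of
$A_n\wedge B$ that avoid mixed terms by adding common ones, with the size of the
added terms in place of that of $\theta$. For tree-like refutations the bound is
$2^{\Omega(n)}$, even without the restriction on equalities between reads
(Theorem~\ref{thm:tree}).

The second contribution shows that, for narrow refutations, this counting
argument is the only obstacle (Theorem~\ref{thm:upper}). It concerns flat
\diff-free constraints without array disequalities that share an array constant
and have a refutation of bounded width using neither \diff\ nor new array
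equalities. We isolate the counting in one axiom schema, whose instances are
recognized by a graph search. With this schema, an interpolant and its
correctness proof can be computed in polynomial time. Without it, there are an
interpolant and a correctness proof of size $2^{O(\sqrt{n\log n})}$ times a
polynomial, where $n$ is the number of writes.

Together the two results show that small interpolants and easily checked
interpolants can be very different. The pair~\eqref{eq:pair} has an interpolant
of linear size, but those with the shortest correctness proofs have size
$2^{n^{\Omega(1)}}$ (Corollary~\ref{cor:tradeoff}).

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation and states the known results that we
use. Section~\ref{sec:calculus} defines the calculus. The lower bounds are proved
in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.
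Section~\ref{sec:related} discusses earlier work and the limits of the results.

\section{Formal preliminaries}\label{sec:prelim}

We write $\equiv$ for syntactic identity and identify the atoms $s=t$ and $t=s$.
Terms, formulae and derivations are represented as directed acyclic graphs. The
\emph{size} $|\cdot|$ of such an object is its number of nodes and edges.

\subsection{Constraints and interpolants}

The theory \AXD\ has sorts for arrays, indexes and elements. Terms of the last
two sorts are called \emph{scalar}. A model is \emph{standard} if its arrays are
all the functions from indexes to elements, with $rd$ and $wr$ interpreted as
application and update. A \emph{constraint} is a finite set of ground literals
over the signature extended with free constants.

Given two constraints $A$ and $B$, we use the terminology of~\cite{BGR12}. An
expression is \emph{$A$-local} if all its free constants occur in $A$, and
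similarly for $B$. It is \emph{common} if it is both $A$-local and $B$-local, and
\emph{mixed} if it is neither. It is \emph{$A$-strict} if it is $A$-local and not
common, and similarly for $B$. An \emph{interpolant} of $(A,B)$ is a common
ground formula $\theta$ such that $A\wedge\neg\theta$ and $\theta\wedge B$ are
unsatisfiable in \AXD.

The following terms are the usual building blocks of array
interpolants~\cite{TW16,HS18}. For array terms $x,y$ and $p\ge1$, put
\begin{equation}\label{eq:patch}
h_0\equiv x,\qquad t_p\equiv\diff(h_{p-1},y),\qquad
h_p\equiv wr(h_{p-1},t_p,rd(y,t_p)).
\end{equation}
Each step removes one difference from $y$, if any is left. Hence the atom
$E_m(x,y)\equiv(h_m=y)$ holds exactly when $x$ and $y$ differ in at most $m$
cells.

\subsection{Some concepts and results on resolution}

Clauses are sets of literals. \emph{Resolution} derives $C\vee C'$ from
$C\vee\alpha$ and $C'\vee\neg\alpha$, and \emph{weakening} adds literals to a
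clause. Weakenings and initial clauses with complementary literals can be removed
from a refutation without making it larger, so we use them freely. The
\emph{width} of a refutation is the largest number of literals in one of its
clauses. A refutation is \emph{tree-like} if each occurrence of a clause is used
at most once as a premise. For a set $\delta$ of literals, $\neg\delta$ is the
clause of their negations.

Consider the complete bipartite graph on $m$ \emph{pigeons} and $n<m$
\emph{holes}, with a propositional variable $x_\varepsilon$ for each edge
$\varepsilon$. The clause set $\OPHP^m_n$ has a \emph{covering clause}
$\bigvee_{\varepsilon\ni o}x_\varepsilon$ for each vertex $o$, and a
\emph{conflict clause} $\neg x_\varepsilon\vee\neg x_{\varepsilon'}$ for any two
distinct edges that share a vertex. Its subset $\PHP^m_n$ consists of the
covering clauses of the pigeons and the conflict clauses of edges that share a
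hole.

\begin{theorem}[Razborov~\cite{Razb04}]\label{thm:razborov}
For all $m>n$, every resolution refutation of $\OPHP^m_n$ has size
$2^{\Omega(n/\log^2m)}$, and also size $2^{\Omega(n^{1/3})}$. The implied
constants are absolute.
\end{theorem}

\begin{theorem}[Buss and Pitassi~\cite{BP97}]\label{thm:bp}
For each $n\ge2$ there is $m$, with $n<m\le2^{O(\sqrt{n\log n})}$, such that
$\PHP^m_n$ has a resolution refutation of size $2^{O(\sqrt{n\log n})}$.
\end{theorem}

A ground clause is \emph{logically valid} if it holds under every interpretation
of its function symbols and propositional letters. For a ground clause $C$, let
$\approx_C$ be the least equivalence relation on its subterms that contains the
equations negated in $C$ and is closed under congruence. Then $C$ is logically
valid iff it contains a propositional letter and its negation, or a positive
literal $s=t$ with $s\approx_Ct$~\cite{NO80}.

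\section{A Calculus for Arrays with \diff}\label{sec:calculus}

Let $\Phi$ be a finite set of ground clauses, possibly containing propositional
letters. Its subterms are the \emph{input terms}. The \emph{$\Phi$-terms} are:
\begin{itemize}
\item the input terms;
\item the terms $\diff(c,d)$, for input array terms $c,d$;
\item the terms $rd(c,s)$, for an input array term $c$ and an index term $s$ of
one of the two previous kinds.
\end{itemize}
The \emph{admissible atoms} are the letters of $\Phi$ and all equalities between
$\Phi$-terms of the same sort, with one exception: $rd(c,s)=rd(d,t)$ is not
admissible if $s\not\equiv t$ and neither side is an input term.

\begin{definition}\label{def:calculus}
The \emph{axioms of $\Phi$} are the members of $\Phi$ and the following clauses
over admissible atoms:
\begin{center}
\begin{tabular}{ll}
(W1)& $rd(wr(c,s,u),s)=u$;\\
(W2)& $s=t\ \vee\ rd(wr(c,s,u),t)=rd(c,t)$;\\
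(Ext)& $c=d\ \vee\ rd(c,\diff(c,d))\neq rd(d,\diff(c,d))$;\\
(Eq)& every logically valid clause.
\end{tabular}
\end{center}
A \emph{refutation of $\Phi$} is a resolution refutation of its axioms in which
all atoms are admissible.
\end{definition}

Every instance of the three array axioms over $\Phi$-terms has only admissible
atoms. The calculus therefore contains the usual approach of instantiating these
axioms, eagerly or lazily, for a DPLL(T) solver for uninterpreted
functions~\cite{dMB09}, as long as that solver adds no atoms of its own.
(See~\cite{RKG18} for the correspondence between such solvers and resolution with
theory lemmas.) In addition, the calculus may split on any equality between index
terms, between arrays, or with an input term on one side.

The calculus is sound, and it is complete by the standard argument. Indeed,
suppose that $\Phi$ has no refutation. Then some truth assignment satisfies all
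its axioms, and by (Eq) this assignment comes from a first-order structure.
Replace the value of each input array term by the function it induces on the
values of the index $\Phi$-terms. This replacement is injective by (Ext) and
respects the writes by (W1) and (W2), so it yields a standard model of $\Phi$.

To put a ground formula $\theta$ in clausal form, we give each of its
conjunctions and disjunctions a fresh letter, with the usual clauses defining
that letter in both directions. We write $[\theta]$ for these clauses together
with the unit clause asserting $\theta$, and $[\neg\theta]$ for them together
with the opposite unit clause.

\begin{definition}
A \emph{certificate} for an interpolant $\theta$ of $(A,B)$ is a refutation of
$A\cup[\neg\theta]$ together with a refutation of $B\cup[\theta]$.
\end{definition}

For a finite set $X$ of terms, let $\Id(X)\equiv\{t=t\mid t\in X\}$. The purpose
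of adding $\Id(X)$ to a clause set is to make the members of $X$ input terms.

\section{A Lower Bound for All Interpolants}\label{sec:lower}

In this section $(A_n,B)$ is the pair~\eqref{eq:pair} and $n\ge10$. The common
constants are $a,b,e$. We write $w_k$ for $wr(a_{k-1},i_k,e)$.

\subsection{An easy pair of constraints}

\begin{proposition}\label{prop:easy}
The set $A_n\cup B$ has a tree-like refutation of width at most $5$ and size
$O(n)$. The pair $(A_n,B)$ has an interpolant of size $O(n)$.
\end{proposition}
\begin{proof}
Let $R_k$ be the atom $rd(a_k,j)=rd(b,j)$. The clauses
\begin{align*}
&a_k\neq w_k\ \vee\ rd(w_k,i_k)\neq e\ \vee\ \neg R_k\ \vee\ i_k\neq j\ \vee\ rd(b,j)=e,\\
&a_k\neq w_k\ \vee\ \neg R_k\ \vee\ rd(w_k,j)\neq rd(a_{k-1},j)\ \vee\ R_{k-1}
\end{align*}
are instances of (Eq). Resolving them with the input literals and (W1), and then
with (W2) for $w_k$ and $j$, gives $\neg R_k\vee R_{k-1}$. This completes the
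refutation, since $R_n$ is an instance of (Eq) and $\neg R_0$ belongs to $B$.

With the terms~\eqref{eq:patch} for $x\equiv a$ and $y\equiv b$, the formula
\[
E_n(a,b)\ \wedge\ \bigwedge_{p=1}^n\bigl(rd(b,t_p)=rd(a,t_p)\vee rd(b,t_p)=e\bigr)
\]
follows from $A_n$. It contradicts $B$, because $E_n(a,b)$ forces $j$ to be one
of $t_1,\dots,t_n$.
\end{proof}

To treat all interpolants at once, we use a model of $B$ in which no common term
denotes $j$. Let $\cM$ be the standard model with indexes
$\mathbb N\cup\{\infty\}$ and elements $\{0,1,2\}$ in which:
\begin{itemize}
\item $e$ is $1$ and $j$ is $\infty$;
\item $a$ is $0$ everywhere, while $b$ is $1$ on $\mathbb N$ and $2$ at $\infty$;
\item $\diff$ returns the least index at which its arguments differ, or $0$ if
they are equal.
\end{itemize}
Then $\cM\models B$, so every interpolant is false in $\cM$. In the terminology
of~\cite{BGR12}, the arrays $a$ and $b$ are not cardinality dependent in $\cM$.

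\begin{lemma}\label{lem:finite}
The value in $\cM$ of every common index term belongs to $\mathbb N$.
\end{lemma}
\begin{proof}
Such a term has the form $\diff(c,d)$. By induction, each of $c,d$ denotes a
modification of $a$ or $b$ at finitely many natural numbers. If they modify the
same array, they agree at $\infty$. Otherwise they differ at some natural number.
\end{proof}

\subsection{Evaluating terms under a schedule}

Let $\Gamma$ be a finite set of clauses whose terms are all $B$-local. Suppose
that $\Gamma$ is true in $\cM$ under a fixed assignment to its letters. Let $\pi$
be a refutation of $A_n\cup\Gamma$ in which no mixed term occurs (mixed atoms are
allowed). We fix these data up to Proposition~\ref{prop:reduction}, and ``term''
now means a subterm occurring in $\pi$.

Call the array terms $a_k,w_k$ with $0<k<n$ \emph{inner}. The other array terms
are $w_n$ and the $B$-local ones, and we call them \emph{outer}. An index term is
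\emph{outer} if it is $j$, or $\diff(c,d)$ with $c,d$ both outer. Reading $w_n$
as $b$ gives each outer term a value in $\cM$. By Lemma~\ref{lem:finite}, an
outer index term with value $\infty$ contains $j$. Since there are no mixed
terms, no $A$-strict array is read at such an index term.

Choose a finite set $D\subseteq\mathbb N$, as small as possible subject to
$|D|\ge n$, that contains all finite values of outer index terms. The members of
$D$ are the pigeons. The holes are the steps $H=\{2,\dots,n-1\}$, regarded as a
separate set of vertices. Choose distinct $p_1,p_n\in\mathbb N\setminus D$. The
value $f$ of an outer array is a modification of $a$ or $b$ on
$D\cup\{\infty\}$, so
\begin{equation}\label{eq:markers}
f(p_1)=f(p_n)\in\{0,1\}.
\end{equation}

A \emph{schedule} is a matching $\mu\subseteq D\times H$. We read $\mu(p)=k$ as
``cell $p$ is written at step $k$'', and extend every schedule by the convention
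$\mu(p_1)=1$, $\mu(p_n)=n$. The \emph{value} $\sem{t}$ of a term under $\mu$ is
defined as follows, whenever the required values of $\mu$ and $\mu^{-1}$ exist.
\begin{enumerate}[(i)]
\item Outer terms and $e$ have their values in $\cM$.
\item For $0<k<n$, both $\sem{a_k}$ and $\sem{w_k}$ are a formal symbol
$\langle k\rangle$.
\item $\sem{i_k}=\mu^{-1}(k)$.
\item If $\sem c=\langle k\rangle$ and $\sem d=\langle l\rangle$, then
$\sem{\diff(c,d)}=\mu^{-1}(\max(k,l))$.
\item If one of $c,d$ is inner and the other is outer with value $f$, then
$\sem{\diff(c,d)}$ is $p_1$ when $f(p_1)=0$, and $p_n$ otherwise.
\item Let $\sem s=p$. If $c$ is outer with value $f$, then $\sem{rd(c,s)}=f(p)$.
If $\sem c=\langle l\rangle$, then $\sem{rd(c,s)}$ is $1$ when $\mu(p)\le l$, and
$0$ otherwise.
\end{enumerate}
An index term whose value is given as $\mu^{-1}(k)$ with $k\in H$ has the hole
$k$ as its \emph{owner}. An outer index term with value $p\in D$ has the pigeon
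$p$ as its owner. A read has the owner of its index, if there is one. No other
term has an owner.

The value of a term is defined as soon as $\mu$ covers its owner, and it depends
only on the edge of $\mu$ at that owner. Terms without an owner have constant
values. So do $B$-local terms, which keep their values in $\cM$.

\begin{lemma}\label{lem:sound}
\begin{enumerate}[(a)]
\item Each clause of $A_n\cup\Gamma$ used in $\pi$ has a true literal whose atom
is a letter or an equality between terms with constant values.
\item Each instance of (W1), (W2) or (Ext) in $\pi$ is true under every schedule
that covers the owners of the sides of its atoms.
\item Let two terms have the same head symbol, and let $\mu$ cover their owners
and those of their arguments. If corresponding arguments have equal values, so do
the two terms.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The clauses of $\Gamma$ are true in $\cM$, and $\sem{a_k}=\sem{w_k}$ for
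$1\le k\le n$.

(b) Instances of (W1) and (W2) for a $B$-local write hold because $\cM$ is a
model of \AXD. Consider an instance for $w_k$, read at the index $t$. Then
$p=\sem t$ is finite and $\mu(p)$ is defined. Reading $a_l$ or $w_l$ at $t$ gives
$1$ if $\mu(p)\le l$ and $0$ otherwise. For $0<l<n$ this is (vi), and for $l=0$
and $l=n$ it holds by the choice of $a$ and $b$. Moreover, $\sem t=\sem{i_k}$ iff
$\mu(p)=k$. Both (W1) and (W2) follow.

For (Ext), suppose that $\sem c\neq\sem d$. If both arrays are outer, the
instance holds in $\cM$. If their values are $\langle k\rangle$ and
$\langle l\rangle$ with $k<l$, they read $0$ and $1$ at $\mu^{-1}(l)$. Finally,
an inner array reads $1$ at $p_1$ and $0$ at $p_n$. By~\eqref{eq:markers}, it
differs from an outer array at the index chosen in (v).

(c) For fixed $\mu$, the values of reads and of $\diff$ terms are functions of
the values of their arguments. The claim also holds for two $B$-local writes,
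which are evaluated in $\cM$. For any other two distinct writes, the hypothesis
fails. Indeed, $w_k$ and $w_l$ with $k\neq l$ have indexes with different values.
If $w_k$ is compared with a $B$-local write and $k>1$, one array argument is
inner and the other is outer. If $k=1$, then $\sem{i_1}=p_1$, which is not the
value of any outer index term.
\end{proof}

The next lemma is the only place where we use the restriction on equalities
between reads.

\begin{lemma}\label{lem:unary}
For each equality $\alpha$ in $\pi$ there are a vertex $o(\alpha)$ and a set
$F_\alpha$ of edges at $o(\alpha)$ with the following property. Under any
schedule that covers $o(\alpha)$ and the owners of both sides, $\alpha$ is true
iff the edge of the schedule at $o(\alpha)$ belongs to $F_\alpha$.
\end{lemma}
\begin{proof}
If both sides have constant values, take any vertex, and take all or none of its
edges according to the truth value. If only one side has a constant value, or if
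both sides have the same owner, use the relevant owner.

These cases cover all array atoms. They also cover all admissible element atoms,
because input element terms are $B$-local and two reads at the same index term
have the same owner or none. The only remaining case is that of two index terms
owned by different holes. Their values differ under every schedule, so we take
any vertex and $F_\alpha=\emptyset$.
\end{proof}

We treat a letter in the same way as an equality between terms with constant
values.

\subsection{The reduction}

\begin{proposition}\label{prop:reduction}
With $m=|D|$, the clause set $\OPHP^m_{n-2}$ has a resolution refutation of size
$(|\pi|+n)^{O(1)}$.
\end{proposition}
\begin{proof}
Notice that $m\le|\pi|+n$. Let $\alpha^*$ be the disjunction of the variables
$x_\varepsilon$ with $\varepsilon\in F_\alpha$, and let $(\neg\alpha)^*$ be the
disjunction of the other variables at $o(\alpha)$. For a clause $C$, let $C^*$ be
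the disjunction of the translations of its literals. We derive $C^*$ for each
clause $C$ of $\pi$ in turn. The last of these clauses is empty.

Fix $C$. Say that a schedule $\mu$ is \emph{closed} once we have derived
$C^*\vee\bigvee_{\varepsilon\in\mu}\neg x_\varepsilon$. Our aim is to close the
empty schedule. There are three ways of closing a schedule $\mu$.
\begin{enumerate}[(S1)]
\item If $\mu$ contains an edge whose variable occurs in $C^*$, the required
clause is a tautology.
\item If $\mu$ extends a closed schedule, use weakening.
\item Suppose that $\mu$ does not cover the vertex $o$, and that every schedule
obtained by adding an edge at $o$ is closed. Resolve the covering clause of $o$
with the clauses of these schedules. Each remaining edge at $o$ meets an edge of
$\mu$ and is removed with a conflict clause.
\end{enumerate}
By repeating (S3), we may assume that any bounded number of further vertices are
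covered, at a cost polynomial in $m$ and $n$.

\emph{Inferences.} Weakening is immediate. Let $C$ be obtained by resolution on
$\alpha$, and let $\varepsilon$ be an edge at $o(\alpha)$. One of the premises
has the form $C'\vee\ell$, where $C'\subseteq C$, the literal $\ell$ is $\alpha$
or $\neg\alpha$, and $x_\varepsilon$ does not occur in $\ell^*$. All variables of
$\ell^*$ conflict with $x_\varepsilon$, and resolving them away closes
$\{\varepsilon\}$. Now apply (S3).

\emph{Axioms other than (Eq).} If $C\in A_n\cup\Gamma$, then $C^*$ contains a
covering clause by Lemma~\ref{lem:sound}(a). For (W1), (W2) and (Ext), cover the
vertices of the atoms and the owners of their sides. By
Lemmas~\ref{lem:sound}(b) and~\ref{lem:unary}, (S1) applies.

\emph{Axioms (Eq).} If $C$ contains a letter and its negation, then $C^*$
contains a covering clause. Otherwise, list the pairs of $\approx_C$ so that each
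is an equation negated in $C$, or follows from earlier pairs by reflexivity,
symmetry, transitivity or congruence. There are at most $|\pi|^2$ pairs. For each
pair $(s,t)$ in turn, we close all minimal schedules covering the owners of $s$
and $t$ under which $\sem s\neq\sem t$.

Reflexivity and symmetry require nothing. If $s\neq t$ is a literal of $C$, cover
$o(s=t)$ and use (S1). For transitivity through a term $r$, cover the owner of
$r$. Then $\sem r$ differs from $\sem s$ or from $\sem t$, and (S2) applies. For
congruence, cover the owners of the at most six arguments. By
Lemma~\ref{lem:sound}(c), two corresponding arguments have different values, and
(S2) applies again.

Finally, $C$ has a positive literal $s=t$ with $s\approx_Ct$. Cover $o(s=t)$ and
the owners of $s$ and $t$. Use (S1) if their values are equal, and (S2) if not.

Every schedule considered has at most eight edges, so the whole derivation has
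polynomial size.
\end{proof}

\begin{theorem}\label{thm:lower}
In the calculus of Definition~\ref{def:calculus}, the following hold.
\begin{enumerate}[(i)]
\item For every interpolant $\theta$ of $(A_n,B)$, every refutation of
$A_n\cup[\neg\theta]$ has size $2^{\Omega(n^{1/3})}$, and also size
$2^{\Omega(n/\log^2(n+|\theta|))}$.
\item For every finite set $X$ of common terms, every refutation of
$A_n\cup B\cup\Id(X)$ without mixed terms has size $2^{\Omega(n^{1/3})}$, and
also size $2^{\Omega(n/\log^2(n+|\Id(X)|))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $\Gamma=[\neg\theta]$. It is true in $\cM$ when each letter
receives the value of its subformula. There are no mixed terms, since $j$ does
not occur. For (ii), take $\Gamma=B\cup\Id(X)$.

In both cases the calculus has $O((n+|\Gamma|)^2)$ index terms, so
$n\le m\le O((n+|\Gamma|)^2)$. By Proposition~\ref{prop:reduction} and
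Theorem~\ref{thm:razborov}, both bounds hold for $|\pi|+n$. The first implies
$|\pi|\ge n$ for large $n$, so both hold for $|\pi|$.
\end{proof}

For tree-like refutations, a direct argument in the style of~\cite{PI00} gives a
better bound and allows more atoms.

\begin{theorem}\label{thm:tree}
Let all equalities between $\Phi$-terms of the same sort be admissible. Then
every tree-like refutation of either kind considered in Theorem~\ref{thm:lower}
has more than $2^{(n-10)/2}$ leaves.
\end{theorem}
\begin{proof}
Values are defined as before, and Lemma~\ref{lem:sound} still holds. Say that a
literal is \emph{$\mu$-false} if it is false under every extension of $\mu$ that
covers the owners of its sides. We walk from the empty clause to a leaf,
maintaining a schedule $\mu$ for which all literals of the current clause are
$\mu$-false. Initially $\mu$ is empty.

Consider a resolution step on $\alpha$. If $\alpha$ or $\neg\alpha$ is
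$\mu$-false, move to the premise containing that literal. Otherwise either truth
value can be fixed by adding at most two edges. In that case move to the premise
with fewer leaves above it, and extend $\mu$ accordingly. If there are $L$ leaves
in all, we reach an axiom $C$ with a schedule of at most $2\log_2L$ edges.

Suppose that $2\log_2L\le n-10$. Then at least eight holes and eight pigeons are
free, so $\mu$ can be extended to cover any eight vertices. By
Lemma~\ref{lem:sound}(a,b), $C$ must be an instance of (Eq). It cannot contain a
letter together with its negation, so it has a positive literal whose sides are
related by $\approx_C$.

We claim that $s\approx_Ct$ implies $\sem s=\sem t$ under every extension of
$\mu$ covering their owners. It suffices to consider minimal extensions. For an
equation negated in $C$, the claim says that this literal is $\mu$-false. For
transitivity and congruence, cover also the owners of the middle term or of the
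arguments, and use induction and Lemma~\ref{lem:sound}(c). Thus some positive
literal of $C$ is not $\mu$-false, a contradiction.
\end{proof}

\section{Interpolation with Certificates}\label{sec:upper}

We now isolate the use of the pigeonhole principle in one axiom schema. We then
show that, for the narrow refutations specified below, the rest of the work is
polynomial.

\subsection{Chain axioms}

The \emph{write graph} of $\Phi$ has the input array terms as vertices. It has an
unlabelled edge between $c$ and $d$ for each unit clause $c=d$ of $\Phi$, and an
edge labelled $s$ between each term $wr(c,s,u)$ and its argument $c$. This is the
weak equivalence graph of~\cite{CH15}.

\begin{definition}
The unit clause $E_m(x,y)$ is a \emph{chain axiom} of $\Phi$ if its two sides are
input terms and the write graph has a path from $x$ to $y$ with at most $m$
labelled edges.
\end{definition}

Chain axioms follow from $\Phi$ in \AXD, and they are recognized by a shortest
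path computation. We allow them in refutations only where we say so.

\begin{lemma}\label{lem:chain}
Let $m\ge n\ge1$, and let $E_m(x,y)$ be a chain axiom of $\Phi$ witnessed by a
path with at most $n$ labelled edges. If $\PHP^{m+1}_n$ has a resolution
refutation of size $R$, then $E_m(x,y)$ has a derivation of size
$(|\Phi|+R)^{O(1)}$ from the ordinary axioms of $\Phi$.
\end{lemma}
\begin{proof}
Write $E$ for $E_m(x,y)$, and $G_p(s)$ for the atom $rd(h_p,s)=rd(y,s)$. Note
that $m\le|\Phi|$ and that $t_1,\dots,t_{m+1}$ are $\Phi$-terms. For
$1\le p\le m$, the atom $G_p(t_p)$ is an instance of (W1). By a case split on
$s=t_p$, using (W2) and (Eq), we obtain
\begin{equation}\label{eq:mono}
\neg G_{p-1}(s)\vee G_p(s).
\end{equation}

Let $1\le p\le m+1$. From $G_{p-1}(t_p)$, (Ext) gives $h_{p-1}=y$ and hence
$G_{p-1}(t_{m+1})$. Then~\eqref{eq:mono} gives $G_m(t_{m+1})$, and (Ext) gives
$E$. So we can derive
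\begin{equation}\label{eq:fresh}
E\vee\neg G_{p-1}(t_p).
\end{equation}
For $p<q\le m+1$, we get $G_{q-1}(t_p)$ from $G_p(t_p)$ and~\eqref{eq:mono}.
Together with~\eqref{eq:fresh} for $q$, this yields $E\vee t_p\neq t_q$.

Let $s_1,\dots,s_n$ be the labels of the path, padded with arbitrary index
$\Phi$-terms. Using (W2) along the path and one instance of (Eq), we derive
$G_0(t_p)\vee\bigvee_kt_p=s_k$. By~\eqref{eq:mono}, \eqref{eq:fresh} and
transitivity, we now have
\[
E\vee\bigvee_{k=1}^nt_p=s_k
\qquad\text{and}\qquad
E\vee t_p\neq s_k\vee t_q\neq s_k\quad(p<q).
\]
These are the clauses of $\PHP^{m+1}_n$, with the atoms $t_p=s_k$ in place of the
variables and with $E$ added. The given refutation becomes a derivation of $E$.
\end{proof}

\subsection{Separated refutations}

Let $A,B$ be constraints and $X$ a finite set of common terms. For
$P\in\{A,B\}$, put $\Phi_P\equiv P\cup\Id(X)$. A resolution derivation is
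\emph{separated} if each of its initial clauses is an axiom of $\Phi_A$ or an
axiom of $\Phi_B$. The next lemma is McMillan's construction~\cite{McM03}, with
its usual correctness argument written as a resolution derivation.

\begin{lemma}\label{lem:extract}
From $A$, $B$, $X$ and a separated refutation, one can compute an interpolant and
a certificate in polynomial time. The same holds if chain axioms are allowed in
both the refutation and the certificate.
\end{lemma}
\begin{proof}
Remove weakenings, and assign each initial clause to a side of which it is an
axiom. For a clause $C$, let $C^A$ consist of its $A$-strict literals and $C^B$
of the others. For an initial clause, let $I_C$ be $C^B$ if the clause is
assigned to $A$, and $\top$ otherwise. For a resolvent of $C_1$ and $C_2$, let
$I_C$ be $I_{C_1}\vee I_{C_2}$ if the pivot is $A$-strict, and
$I_{C_1}\wedge I_{C_2}$ otherwise. Put
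$\theta\equiv I_\bot\wedge\bigwedge\Id(X)$. Since the terms of $X$ occur in
$\theta$, every axiom of $\Phi_A$ is an axiom of $A\cup[\neg\theta]$, and every
axiom of $\Phi_B$ is an axiom of $B\cup[\theta]$. The same is true of chain
axioms.

Let $g_C$ be the letter of $I_C$. We derive $g_C\vee C^A$ on the side of $A$, and
$\neg g_C\vee C^B$ on the side of $B$. For an initial clause, one of the two is a
defining clause of $g_C$, and the other follows from $C$ and the defining
clauses. For a resolvent with an $A$-strict pivot, on the side of $A$ we resolve
on that pivot and use the clauses $\neg g_{C_i}\vee g_C$. On the side of $B$ we
resolve with $\neg g_C\vee g_{C_1}\vee g_{C_2}$. The case of any other pivot is
dual. At the empty clause we get $g_\bot$ and $\neg g_\bot$ respectively. With
the instances $t=t$ of (Eq), these give the two refutations.
\end{proof}

\subsection{Separating a narrow refutation}

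\begin{definition}
A constraint is \emph{plain} if each of its literals is one of the following,
where $c,d,i,e$ stand for free constants:
\begin{itemize}
\item an array equation $c=d$ or $c=wr(d,i,e)$;
\item an equality or disequality between index constants;
\item an equality or disequality between element terms of the form $e$ or
$rd(c,i)$.
\end{itemize}
A refutation of a plain constraint is \emph{plain} if \diff\ does not occur in it
and each of its array atoms is an equation of the constraint.
\end{definition}

A \diff-free constraint is made plain by naming its subterms and replacing each
array disequality $c\neq d$ by $rd(c,i)\neq rd(d,i)$, with $i$ fresh. Every
unsatisfiable plain constraint has a plain refutation. This follows from the
completeness argument of Section~\ref{sec:calculus}, since injectivity is no
longer needed. Plain refutations may contain mixed terms and atoms, as the one in
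Proposition~\ref{prop:easy} does.

The proof below follows the idea of the amalgamation in~\cite{BGR12}. At an index
known only to one side, an array of the other side behaves like a common array
from which it differs by finitely many writes.

\begin{proposition}\label{prop:separate}
Fix $\kappa$. Let $A,B$ be plain constraints of total size $N$ that share an
array constant and contain at most $n$ write terms, and let $m\ge n\ge1$. From a
plain refutation $\pi$ of $A\cup B$ of width at most $\kappa$, one can compute in
time $(|\pi|+N+m)^{O(1)}$ a set $X$ and a separated refutation with chain axioms.
Each chain axiom used has the form $E_m(x,y)$ and is witnessed by a path with at
most $n$ labelled edges.
\end{proposition}
\begin{proof}
We write $P$ for either side and $Q$ for the other one.

\medskip\noindent\emph{Step 1: the common terms.}
Let $\cC$ be the set of common array terms of $A\cup B$. For all $x,y\in\cC$,
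form the terms $h_1,\dots,h_m$ and $t_1,\dots,t_m$ of~\eqref{eq:patch}. Let $T$
consist of all these $t_p$ and the common index constants. Let $U$ consist of the
common element constants and the reads $rd(x,t)$ with $x\in\cC$ and $t\in T$. Let
$X$ be the union of $\cC$, $T$, $U$ and the set of all the $h_p$. It has size
$O(N^3m)$.

Let $\mathcal G_P$ be the graph on the $P$-local array terms of $A\cup B$ whose
edges come from the writes and from the array equations of $P$. It is a subgraph
of the write graph of $\Phi_P$, and it has at most $n$ labelled edges. Call
distinct $x,y\in\cC$ \emph{linked} if they are connected in $\mathcal G_A$ or in
$\mathcal G_B$. Then $E_m(x,y)$ is a chain axiom of the corresponding side. For
any index constant $s$, we can use it with (W2) for $h_1,\dots,h_m$ and one
instance of (Eq) to get a separated derivation of
\begin{equation}\label{eq:out}
s=t_1\vee\dots\vee s=t_m\vee rd(x,s)=rd(y,s).
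\end{equation}

For each component of $\mathcal G_P$, choose a member of $\cC$, taking it inside
the component if possible. For a $P$-strict array term $c$, let $\hat c$ be the
term chosen for its component. For $c\in\cC$, let $\hat c\equiv c$. If $c$ and
$d$ are adjacent in $\mathcal G_P$, then $\hat c$ and $\hat d$ are identical or
linked.

\medskip\noindent\emph{Step 2: a decision tree for each atom.}
Our trees ask about atoms that are admissible for $\Phi_A$ or for $\Phi_B$. No
question is repeated along a branch, and a leaf is identified with its set of
answers. Order $T$ and $U$ linearly. To \emph{look up} an unmixed scalar term $u$
is to ask $u=t$ for each $t$ of its sort in $T\cup U$, in order, until the answer
is yes. That $t$ is the \emph{name} $\nu(u)$. If all the answers are no, $u$ is
\emph{nameless}.

For an unmixed scalar term $u$, put $\bar u\equiv u$. A mixed term has the form
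$u\equiv rd(c,s)$, with $c$ and $s$ strict on opposite sides. In this case look
up $s$ and put
\[
\bar u\equiv
\begin{cases}
rd(c,\nu(s))&\text{if $s$ has a name,}\\
rd(\hat c,s)&\text{if $s$ is nameless.}
\end{cases}
\]
The term $\bar u$ is never mixed.

The tree of an array atom of $\pi$ asks nothing and outputs true. The tree of a
scalar atom $u=v$ computes $\bar u$ and $\bar v$ and looks them up. If at least
one has a name, it outputs true iff they have the same name. If both are nameless
and $\bar u=\bar v$ is a mixed atom, it outputs false. Otherwise it asks
$\bar u=\bar v$ and outputs the answer.

This last question is admissible on a side $P$ to which it is local. If $u$ or
$v$ is an input term of $A\cup B$, that term is unchanged and is an input term of
$\Phi_P$. Otherwise $u$ and $v$ are reads at the same index $s$. The indexes of
$\bar u$ and $\bar v$ can then differ only if $s$ has a name and exactly one of
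$u,v$ is mixed. In that case $\bar u=\bar v$ is a mixed atom and is not asked.

For a clause $C$ of $\pi$, run the trees of its atoms in succession. Since
$\kappa$ is fixed, the resulting tree has polynomial size. We shall give a
separated derivation of $\neg\delta$ for each leaf $\delta$ whose outputs falsify
$C$. For the empty clause this is the required refutation.

Weakening steps are immediate. Suppose that $C$ is obtained by resolution on
$\alpha$, and continue from $\delta$ with the tree of $\alpha$. Each new leaf
contains a falsifying leaf for one of the premises, so its negation follows by
weakening. Resolving along the tree gives $\neg\delta$. It remains to treat the
axioms.

\medskip\noindent\emph{Step 3: the axioms of $\pi$.}
Let $C$ be an axiom and $\delta$ a falsifying leaf. Let $Y$ consist of the
subterms of $C$ and all reads $rd(c,s)$ formed from these subterms. The number of
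terms in $Y$ is bounded in terms of $\kappa$. Continue from $\delta$ as follows.
Compute and look up $\bar u$ for each scalar $u\in Y$. Then, for each index
$s\in Y$ that has a name, look up $\nu(s)$ and all the reads $rd(c,\nu(s))$ with
$c\in Y$. There are polynomially many resulting leaves $\delta'$, and it suffices
to derive each $\neg\delta'$.

Let $\delta'_P$ be the set of $P$-local literals of $\delta'$. Let $\Lambda_P$
consist of the following $P$-local clauses:
\begin{itemize}
\item the literals of $P$ whose sides are in $Y$;
\item for each $P$-local write in $Y$, the instance of (W1), and the instances of
(W2) at the $P$-local indexes of $Y$ and at the names of the indexes of $Y$;
\item the clauses~\eqref{eq:out}, for $P$-local $s\in Y$ and linked
$x,y\in\{\hat c\mid c\in Y\}$.
\end{itemize}
Their number is bounded in terms of $\kappa$, and each has a separated derivation
of polynomial size.

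\medskip\noindent\textbf{Claim.} \emph{For some side $P$, the set
$\delta'_P\cup\Lambda_P$ has no model, even when all function symbols are
uninterpreted.}

\medskip
Assume the Claim for the moment. For each set $\lambda$ obtained by choosing one
literal from every clause of $\Lambda_P$, the clause
$\neg\delta'_P\vee\neg\lambda$ is an instance of (Eq) for $\Phi_P$. There are
polynomially many choices. Resolving these clauses with those of $\Lambda_P$
gives $\neg\delta'_P$, and hence $\neg\delta'$.

\medskip\noindent\emph{Step 4: proof of the Claim.}
Suppose that the two sets have models $\cN_A$ and $\cN_B$. For a $P$-local scalar
term $u$, let $\val_P(u)$ be the first $t\in T\cup U$ with $\cN_P\models u=t$, or
the pair $(P,u^{\cN_P})$ if there is none. For $P$-local $u,v$ we have
\begin{equation}\label{eq:val}
\val_P(u)=\val_P(v)\quad\text{iff}\quad\cN_P\models u=v.
\end{equation}
If $u$ has been looked up and has a name, then $\val_P(u)=\nu(u)$ on every side
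to which $u$ is local. A nameless term is strict, because every common term that
we look up belongs to $T\cup U$. We can therefore write $\val(u)$, without a
subscript, for every term that has been looked up. For mixed $u\in Y$, put
$\val(u)=\val(\bar u)$. By~\eqref{eq:val}, the tree of a scalar atom $u=v$ of $C$
outputs true iff $\val(u)=\val(v)$.

For an array $c\in Y$ and an index $s\in Y$, the definitions and~\eqref{eq:val}
give
\begin{equation}\label{eq:table}
\val(rd(c,s))=
\begin{cases}
\val(rd(c,\nu(s)))&\text{if $s$ has a name,}\\
\val_Q(rd(c,s))&\text{if $s$ is nameless and $Q$-strict, and $c$ is $Q$-local,}\\
\val_Q(rd(\hat c,s))&\text{if $s$ is nameless and $Q$-strict, and $c$ is $P$-local.}
\end{cases}
\end{equation}
So this value depends only on $c$ and $\val(s)$, and $c$ determines a function
$f_c\colon\val(s)\mapsto\val(rd(c,s))$. To avoid an empty domain, we add one more
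index, at which all the $f_c$ take the same arbitrary value.

We check that these functions respect the writes in $Y$ and the array equations
occurring in $C$. Let $d\equiv wr(c,i,e)$ be a $P$-local term of $Y$, or let
$c=d$ be an equation of $P$ occurring in $C$. Let $s\in Y$ be an index. There are
two cases.
\begin{itemize}
\item \emph{The index $s$ has a name or is $P$-local.} Let $s'$ be $\nu(s)$ if
$s$ has a name, and $s$ otherwise. Then $s'$ is $P$-local and
$\val(s')=\val(s)$. The values of $f_c$ and $f_d$ at this point are
$\val_P(rd(c,s'))$ and $\val_P(rd(d,s'))$. The structure $\cN_P$ satisfies the
equation $c=d$, or else (W1) for $d$ and (W2) for $d$ at $s'$.
By~\eqref{eq:val}, the two values are as required.
\item \emph{The index $s$ is nameless and $Q$-strict.} In the case of a write,
$\val(s)\neq\val(i)$, because $i$ is $P$-local. So in both cases we must show
that $f_c$ and $f_d$ agree at $\val(s)$. The terms $\hat c$ and $\hat d$ are
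identical or linked, and $s$ differs in $\cN_Q$ from every member of $T$.
By~\eqref{eq:out}, $\cN_Q\models rd(\hat c,s)=rd(\hat d,s)$. Now
use~\eqref{eq:table}.
\end{itemize}

Hence there is a standard model $\cN$ in which each scalar $u\in Y$ denotes
$\val(u)$, each array $c\in Y$ denotes $f_c$, and the array atoms of $C$ are
true. Every atom of $C$ has in $\cN$ the truth value output by its tree, so $C$
is false in $\cN$. Thus $C$ is not an instance of (W1), (W2) or (Eq), nor an
array equation of $A\cup B$. It must be a scalar literal of some side $P$. But
then $C\in\Lambda_P$, so $C$ is true in $\cN_P$ and, by~\eqref{eq:val}, in $\cN$.
This contradiction proves the Claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\kappa$. Let $A,B$ be plain constraints of total size $N$ that share an
array constant and contain at most $n$ write terms, where $2\le n\le N$. Suppose
that $A\cup B$ has a plain refutation of width at most $\kappa$.
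\begin{enumerate}[(i)]
\item An interpolant and a certificate with chain axioms can be computed from $A$
and $B$ in time $N^{O(1)}$.
\item There are an interpolant and a certificate without chain axioms, both of
size $N^{O(1)}\,2^{O(\sqrt{n\log n})}$.
\end{enumerate}
The implied constants depend only on $\kappa$.
\end{theorem}
\begin{proof}
There are $N^{O(1)}$ clauses with at most $\kappa$ literals, and instances of
(Eq) are recognized by congruence closure. So saturation finds a plain refutation
of width at most $\kappa$ in polynomial time.

For (i), apply Proposition~\ref{prop:separate} with $m=n$, and then
Lemma~\ref{lem:extract}. For (ii), apply Proposition~\ref{prop:separate} with
$m+1$ equal to the number of pigeons in Theorem~\ref{thm:bp}. Replace each chain
axiom by its derivation from Lemma~\ref{lem:chain}, carried out on the side to
which the axiom belongs. The refutation remains separated, and
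Lemma~\ref{lem:extract} applies.
\end{proof}

\subsection{The example again}

\begin{corollary}\label{cor:tradeoff}
For the pair $(A_n,B)$ of~\eqref{eq:pair}, the following hold.
\begin{enumerate}[(i)]
\item The least size of a certificate, over all interpolants, lies between
$2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt{n\log n})}$.
\item Every interpolant attaining this least size has size
$2^{\Omega((n/\log n)^{1/4})}$.
\item If chain axioms are allowed, some interpolant of polynomial size has a
certificate of polynomial size.
\end{enumerate}
\end{corollary}
\begin{proof}
The constraints and the refutation of Proposition~\ref{prop:easy} are plain. So
(i) and (iii) follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. If
$\theta$ attains the least size, Theorem~\ref{thm:lower} gives
$n/\log^2(n+|\theta|)=O(\sqrt{n\log n})$, which implies (ii).
\end{proof}

\section{Related work and Conclusions}\label{sec:related}

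The closest earlier work falls into two groups: interpolation procedures for
arrays, and the complexity of resolution.

\subsection{Interpolation}

In~\cite{BGR12}, interpolation for \AXD\ is proved both by amalgamation and by an
algorithm whose steps are justified by metarules. The authors propose comparing
the size of metarule refutations with that of proofs in a calculus. They also
observe that two metarules always suffice, because the provisos are semantic
entailments: one propagates an interpolant and then closes the other side.
Theorem~\ref{thm:lower}(i) shows that the first proviso of such a refutation can
require exponentially long proofs in our calculus, whichever interpolant is
chosen. Their Gaussian completion creates new write terms, so it is not itself
covered by our bounds.

Totla and Wies~\cite{TW16} add common terms, instantiate the axioms on each side,
and interpolate in the base theory. Theorem~\ref{thm:lower}(ii) applies to
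procedures of this shape when their final refutation lies in our calculus. No
choice of common terms avoids the bound.

Hoenicke and Schindler~\cite{HS18} extract interpolants from proofs that use weak
equivalence lemmas~\cite{CH15} and may contain mixed literals. Their interpolants
have quadratic size for read-over-write lemmas and worst-case exponential size
for extensionality lemmas. These bounds concern the interpolant itself. Ours
concern the proof that it is correct, and they apply however it was found.
Another way of handling mixed atoms is to transform the proof, as
in~\cite{BRST10}. Proposition~\ref{prop:separate} is a transformation for arrays
that also removes mixed reads, with a polynomial bound for each fixed width.

McMillan~\cite{McM11} allows quantifiers in array interpolants. The
pair~\eqref{eq:pair} then has the interpolant
$\forall j.\ rd(b,j)=rd(a,j)\vee rd(b,j)=e$, whose verification is essentially
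the original refutation. So the cost that we measure comes from removing the
quantifier. Later work gives \diff\ a more specific meaning~\cite{GGK21}, or adds
componentwise relations with their own Skolem functions~\cite{RR26}. Our results
make no claim about those theories.

\subsection{Proof complexity}

Haken~\cite{Hak85} proved that the pigeonhole principle with $n+1$ pigeons is
hard for resolution. A bound of that kind is not enough here, because an
interpolant chooses how many times to iterate \diff. Bounds that hold for any
number of pigeons are due to Raz~\cite{Raz04} and Razborov~\cite{Razb04}. We need
Razborov's onto version, so that every index $i_k$ has a value. Replacing
literals by positive clauses, as in Proposition~\ref{prop:reduction}, is a
standard device in this area; see, e.g.,~\cite{BP97}.

Robere, Kolokolova and Ganesh~\cite{RKG18} model SMT solvers by resolution with
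theory lemmas. They show that with unrestricted new literals, resolution modulo
uninterpreted functions simulates Frege systems. These have short proofs of the
pigeonhole principle~\cite{Bus87}, so an argument like ours needs some limit on
new terms and atoms.

The nearest propositional phenomenon is the failure of the feasible disjunction
property for $k$-DNF resolution, proved by Garl\'ik~\cite{Gar24}. There, a
conjunction of two formulae in disjoint variables has a short refutation although
neither conjunct has one. In our example both constraints are satisfiable, and
the hard formula appears only when an interpolant is placed between them. We know
of no earlier lower bound for checking array interpolants.

\subsection{Conclusions and Future Work}

In the calculus studied here, the quantifier-free interpolants provided by \diff\
can all be exponentially harder to check than the original constraints are to
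refute. For plain refutations of bounded width, the extra cost can be confined to
one fact: arrays joined by $n$ writes differ in at most $n$ cells. A solver that
maintains a write graph can recognize this fact directly, which suggests adding
chain axioms to solvers that consume array interpolants.

Three questions are not settled by our proofs. The first is whether the lower
bound for refutations that are not tree-like survives equalities between new
reads at different index terms. A solver creates such atoms when it learns
congruence lemmas for new reads. They can depend on two edges of a schedule, so
Lemma~\ref{lem:unary} fails for them. The second is the cost of checking a
sequence of interpolants with a cut after every write, since we treat a single
cut. The third is how far Theorem~\ref{thm:upper} extends to inputs containing
\diff\ and to wider refutations.

\end{document}
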